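\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\CONGEST}{$\mathcal{CONGEST}$}
\newcommand{\LOCAL}{$\mathcal{LOCAL}$}
\newcommand{\INV}{\textsc{Invariant}}
\newcommand{\SIS}{\textsc{SparseIndependentSet}}
\newcommand{\Sieve}{\textsc{Sieve}}

\title{Using Precomputed Random Samples to Find an MIS in\\
$O(\log\alpha+\sqrt{\log n/\log\log\log n})$ Rounds on Graphs of Arboricity $\alpha$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a decade, the best bound on the randomized distributed complexity of maximal independent set (MIS) on $n$-node graphs of arboricity $\alpha$ has been Ghaffari's $O(\log\alpha+\sqrt{\log n})$ rounds (SODA 2016). Pemmaraju and Riaz (2016) showed that an older algorithm for trees solves the problem in $O(\mathrm{poly}(\alpha)\sqrt{\log n\log\log n})$ rounds of the \CONGEST\ model. Khoury and Schild (2025) went below $\sqrt{\log n}$ on trees, by a factor of $\sqrt{\log\log^* n}$, but their analysis requires a graph without short cycles.

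We give a randomized \CONGEST\ algorithm that, given $n$ and $\alpha$, computes an MIS of any graph of arboricity at most $\alpha$ in $O(\log\alpha+\sqrt{\log n/\log\log\log n})$ rounds with high probability. In particular, $o(\sqrt{\log n})$ rounds suffice on planar graphs. The algorithm uses random samples that contain unusually few edges. Such a sample takes many rounds to build, but the samples for many future iterations can be built at the same time.

By a known lower bound, our running time is optimal when $\sqrt{\log n/\log\log\log n}\le\log\alpha\le\sqrt{\log n}$, and $o(\sqrt{\log n})$ rounds are possible exactly when $\log\alpha=o(\sqrt{\log n})$. The method also gives $O(\log n/\log\log\log n)$ rounds on graphs with no $K_{t,t}$ subgraph, for $t\le(\log n)^{1-\delta}$ and any fixed $\delta>0$.
\end{abstract}

\section{Introduction}

A \emph{maximal independent set} (MIS) of a graph is a set of pairwise non-adjacent nodes that contains a neighbor of every other node. Finding one is the standard example of distributed symmetry breaking. The $n$ nodes have distinct $O(\log n)$-bit identifiers and exchange messages with their neighbors in synchronous rounds. Messages have $O(\log n)$ bits in the \CONGEST\ model and are unbounded in the \LOCAL\ model. The algorithms of Luby~\cite{Luby} and of Alon, Babai and Itai~\cite{ABI} take $O(\log n)$ rounds with high probability (whp), which here means with probability at least $1-n^{-c}$ for an arbitrary fixed $c\ge1$. On general graphs, $\Omega(\log n/\log\log n)$ rounds are necessary~\cite{KS26}.

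Sparse graphs allow faster algorithms. The \emph{arboricity} of a graph is the least number of forests that cover its edges. It is bounded on planar graphs and on every class that excludes a fixed minor. Lenzen and Wattenhofer~\cite{LW} obtained a sublogarithmic bound on trees, and Barenboim, Elkin, Pettie and Schneider~\cite{BEPS} improved it to $O(\sqrt{\log n\log\log n})$. Pemmaraju and Riaz~\cite{PR} used read-$k$ inequalities to show that the latter algorithm takes $O(\mathrm{poly}(\alpha)\sqrt{\log n\log\log n})$ \CONGEST\ rounds on graphs of arboricity $\alpha$. Ghaffari's algorithm~\cite{Gha16}, preceded by the degree reduction of~\cite{BEPS}, takes $O(\log\alpha+\sqrt{\log n})$ \LOCAL\ rounds, and it is remarked in~\cite{PR} that this bound carries over to \CONGEST.

More recently, Khoury and Schild~\cite{KS25a} gave a \LOCAL\ algorithm that takes $O(\log\Delta/\log\log^*\Delta+\mathrm{poly}(\log\log n))$ rounds on graphs of maximum degree $\Delta$ and girth at least $7$. On trees it yields $O(\sqrt{\log n/\log\log^* n})$ rounds, to be compared with the $\Omega(\sqrt{\log n/\log\log n})$ lower bound of Balliu et al.~\cite{BGKO}. The girth assumption excludes even the planar graphs. To our knowledge, no $o(\sqrt{\log n})$ bound was known for planar graphs or for graphs of arboricity $2$.

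To see what is needed, recall how the bound $\sqrt{\log n}$ arises for constant $\alpha$. Reducing the maximum degree to $\Delta$ takes $O(\log_\Delta n)$ rounds. Ghaffari's algorithm then takes $O(\log\Delta)$ rounds, as each node repeatedly doubles or halves its probability of being marked. If these probabilities moved by a factor $k$, the total would be $O(\sqrt{\log n/\log k})$. With such coarse steps, however, we must be able to mark $\mathrm{poly}(k)$ nodes in a neighborhood while keeping most marked nodes non-adjacent. Khoury and Schild do so in two rounds for $k=\mathrm{poly}(\log^*\Delta)$, and they rely on the girth for independence.

We spend $O(k^4)$ rounds on building a sample that has $k^4$ color classes and no edge between different classes. Paying this price in every iteration would be too slow. The main observation of this paper is that a sample can be built from crude upper bounds on the marking probabilities, and thinned once the true values are known. The samples for the next $k^4$ iterations can therefore be built in parallel, at a cost of $O(1)$ rounds per iteration. This lets us take $k=(\log\log n)^{\Omega(1)}$.

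\subsection{A Weighted Density Inequality}

We write $\Gamma[v]$ for the set consisting of $v$ and its neighbors, and $f(A)$ for $\sum_{x\in A}f(x)$. Logarithms without a base are binary. Call a graph $G=(V,E)$ \emph{$(s,\eps)$-sparse}, for a positive integer $s$, if
\[
|\{(x,y)\in A\times A' : y\in\Gamma[x]\}|\le\eps s^2
\qquad\text{for all }A,A'\subseteq V\text{ with }|A|,|A'|\le s .
\]
This property passes to subgraphs. It takes the place of a girth assumption in our analysis, through the following inequality.

\begin{lemma}\label{lem:density}
Let $G$ be $(s,\eps)$-sparse and let $M\ge1$. If $f,g:V\to[0,1/s]$ satisfy $f(V),g(V)\le M$, then
$\sum_{x\in V}f(x)\,g(\Gamma[x])\le\eps M^2$.
\end{lemma}
\begin{proof}
The vectors $sf/M$ and $sg/M$ lie in the polytope $\{z\in[0,1]^V:z(V)\le s\}$, whose vertices are the indicator vectors of sets of size at most $s$. The bilinear form $\sum_x z(x)z'(\Gamma[x])$ is at most $\eps s^2$ on every pair of vertices, and hence on $(sf/M,sg/M)$.
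\end{proof}

\begin{lemma}\label{lem:classes}
Let $1/\eps$ be a positive integer. A graph of arboricity at most $\alpha$, where $\alpha\ge1$, is $(3\alpha/\eps,\eps)$-sparse. A graph with no $K_{t,t}$ subgraph is $((4/\eps)^t,\eps)$-sparse.
\end{lemma}
\begin{proof}
A graph of arboricity at most $\alpha$ has an orientation with out-degrees at most $\alpha$. Charging each adjacent pair to the tail of its edge gives
\begin{equation}\label{eq:arb}
|\{(x,y)\in A\times A':xy\in E\}|\le\alpha(|A|+|A'|)\qquad\text{for all }A,A'\subseteq V .
\end{equation}
Together with the pairs $x=y$, we count at most $(2\alpha+1)s\le\eps s^2$ pairs.

If $G$ has no $K_{t,t}$, neither does the bipartite graph that $E$ defines between disjoint copies of $A$ and $A'$. By the K\H{o}v\'ari--S\'os--Tur\'an theorem~\cite{KST}, this bipartite graph has at most $(t-1)^{1/t}s^{2-1/t}+(t-1)s$ edges. So we count at most $2s^{2-1/t}+ts$ pairs, and each term is at most $\eps s^2/2$ when $s=(4/\eps)^t$.
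\end{proof}

\subsection{Our Results}

Throughout, the nodes know $n$ and the parameter of the graph class ($\alpha$ or $t$). They are not given an orientation or a decomposition into forests.

\begin{theorem}\label{thm:main}
There is a randomized \CONGEST\ algorithm that computes an MIS of any $n$-node graph of arboricity at most $\alpha$ in
\[
O\left(\log\alpha+\sqrt{\frac{\log n}{\log\log\log n}}\right)
\]
rounds, whp.
\end{theorem}

This improves the main theorem of~\cite{PR} for every $\alpha$, and Ghaffari's bound whenever $\log\alpha=o(\sqrt{\log n})$. It is also faster than the algorithm of~\cite{KS25a} on trees. The gain in $n$ is purely asymptotic, since our parameters grow very slowly. For constant $\alpha$ the bound is within a factor $O(\sqrt{\log\log n/\log\log\log n})$ of the lower bound in~\cite{BGKO}. We prove no new lower bound.

Khoury and Schild~\cite{KS25b} showed that randomized \LOCAL\ algorithms for MIS need $\Omega(\min\{\log\Delta,\sqrt{\log n}\})$ rounds on graphs of maximum degree $\Delta$. Such graphs have arboricity at most $\Delta$, so Theorem~\ref{thm:main} has the following consequence.

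\begin{corollary}
Let $\alpha=\alpha(n)$. In both \LOCAL\ and \CONGEST, the randomized complexity of MIS on graphs of arboricity at most $\alpha$ is $o(\sqrt{\log n})$ if and only if $\log\alpha=o(\sqrt{\log n})$. It is $\Theta(\log\alpha)$ when $\sqrt{\log n/\log\log\log n}\le\log\alpha\le\sqrt{\log n}$.
\end{corollary}

The core of our algorithm needs only $(s,\eps)$-sparsity. It therefore also applies to some classes whose arboricity is polynomial in $n$.

\begin{theorem}\label{thm:ktt}
Fix $\delta>0$ and let $t\le(\log n)^{1-\delta}$. There is a randomized \CONGEST\ algorithm that computes an MIS of any $n$-node graph with no $K_{t,t}$ subgraph in $O(\log n/\log\log\log n)$ rounds, whp.
\end{theorem}

In terms of $n$, the bound of~\cite{KS25a} is $O(\log n/\log\log^* n)$, and it requires excluding all cycles of length at most $6$. By Theorem~\ref{thm:ktt}, it is enough to exclude the $4$-cycle, or any one fixed bipartite graph.

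Several ingredients come from earlier work. Desire levels and golden iterations are due to Ghaffari~\cite{Gha16}. Moving the desire levels by a large factor under a small cap, and leaving a low-degree graph for later, is due to Khoury and Schild~\cite{KS25a}. Our samples are built by a reweighting process in the style of Johansson's coloring of triangle-free graphs, with equalizing coin flips (see~\cite{MR}). Related processes appear in distributed coloring~\cite{PS} and in the fractional coloring of triangle-free and $K_{t,t}$-free graphs~\cite{Mar,KLW}. We handle the dependence between distant nodes by multiplying supermartingales, as Davies-Peck et al.~\cite{Robust} do. The finishing steps adapt arguments from~\cite{BEPS,Gha19,GP}. Our contribution is the parallel precomputation of the samples and its analysis in the presence of short cycles.

\section{MIS Algorithm for Sparse Graphs}\label{sec:alg}

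The core algorithm, \SIS, depends on an integer $k\ge4$, which determines
\[
\ell=k^4,\qquad M=k^{2\ell},\qquad F=4^M,\qquad \eps=F^{-2\ell}.
\]
Its input is an $(s,\eps)$-sparse graph $G$ with $s\ge1/\eps$, and a number of iterations $T$ that is a multiple of $\ell$. It grows an independent set $I$. A node is \emph{active} if it is neither in $I$ nor adjacent to $I$. Each node $v$ has a \emph{desire level} $p(v)$, which is at most $p^*:=\eps/s$ and is $0$ if $v$ is inactive.

\begin{framed}
\noindent\textbf{Algorithm 1:} \SIS$(G,k,s,T)$
\begin{enumerate}
\item Set $I\leftarrow\emptyset$. Every node sets $p(v)\leftarrow p^*$ and $D(v)\leftarrow0$.
\item Execute $T/\ell$ \emph{phases}, each as follows.
\begin{enumerate}
\item Set $q\leftarrow k^\ell p$. Run $\ell$ independent copies of \Sieve$(q)$ in parallel, and reserve one for each iteration of this phase.
\item Execute $\ell$ \emph{iterations}, each as follows.
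\begin{itemize}
\item Each active $v$ sets $D(v)\leftarrow\max\{p(\Gamma[v]),D(v)/k\}$. It is \emph{light} if $D(v)\le1/k$ and \emph{heavy} otherwise.
\item A light node $v$ is \emph{marked} if, in the copy reserved for this iteration, $U_i(v)<w_i(v)\,p(v)/q(v)$ for some $i\le\ell$.
\item Marked nodes with no marked neighbor join $I$.
\item Inactive nodes set $p(v)\leftarrow0$. Of the others, light nodes set $p(v)\leftarrow\min\{kp(v),p^*\}$ and heavy nodes set $p(v)\leftarrow p(v)/k$.
\end{itemize}
\end{enumerate}
\item Let $B$ be the set of active nodes that were heavy in more than $T/6$ iterations. Return $(I,B)$.
\end{enumerate}
\noindent\textbf{Procedure} \Sieve$(q)$: Set $w_1\leftarrow q$. For each \emph{color} $i=1,\dots,\ell$, every node $x$ does the following.
\begin{enumerate}
\item Choose independent uniform \emph{coins} $U_i(x),U'_i(x)\in[0,1)$. Node $x$ is \emph{drawn in color $i$} if $U_i(x)<w_i(x)$.
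\item Let $\pi_i(x)=\prod_{y\in\Gamma[x]}(1-w_i(y))$. Node $x$ is \emph{overloaded} if $w_i(\Gamma[x])>M$.
\item If $x$ is not overloaded, no node of $\Gamma[x]$ is drawn in color $i$, and $U'_i(x)<1/(F\pi_i(x))$, set $w_{i+1}(x)\leftarrow Fw_i(x)$. Otherwise set $w_{i+1}(x)\leftarrow0$.
\end{enumerate}
\end{framed}

The value $q(v)$ bounds $p(v)$ throughout the phase, so the marked nodes are obtained by thinning the drawn nodes. The \emph{load} $D(v)$ falls by at most a factor $k$ per iteration. This ensures that a light node already had little desire in its neighborhood when the samples were built. The \emph{weights} $w_i$ remain small:
\begin{equation}\label{eq:small}
w_i(x)\le F^\ell k^\ell p^*\le1/s\le\eps\qquad(1\le i\le\ell+1).
\end{equation}

No real number is ever transmitted. A node can track its neighbors' desire levels if they announce, after each iteration, whether they are inactive and whether they were light. Since $w_i(y)\in\{0,F^{i-1}q(y)\}$, each color of each copy requires two bits per node: whether it was drawn, and whether it kept its weight. A phase therefore takes $O(\ell)$ rounds with $O(\ell)$-bit messages.

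\subsection{Finishing Up}

We call the nodes of $B$ \emph{bad}, and the other nodes that remain active \emph{good}. A set of nodes is \emph{separated} if its pairwise distances in $G$ are at least $7$. The next theorem describes what Algorithm~1 leaves behind.

\begin{theorem}\label{thm:core}
Let $k\ge4$ and $s\ge1/\eps$. Let $G$ be $(s,\eps)$-sparse with maximum degree at most $\Delta$, where $\Delta\ge2$, and let $T\ge24\log_k\Delta$ be a multiple of $\ell$. Then \SIS\ takes $O(T)$ rounds with $O(k^4)$-bit messages, the set $I$ is independent, and
\begin{enumerate}
\item[(i)] the good nodes induce a graph of maximum degree at most $s/\eps$;
\item[(ii)] $\Pr[S\subseteq B]\le e^{-kT|S|/360}\le\Delta^{-k|S|/(15\ln k)}$ for every separated set $S$.
\end{enumerate}
\end{theorem}

We will choose $k$ so that $\log(1/\eps)=(\log n)^{o(1)}$. By (i), the good nodes can then be handed to an MIS algorithm for graphs of small degree. By (ii), the bad nodes form small components whp. Degree reduction is fast on small components of low arboricity, and afterwards the bad nodes can be treated like the good ones. Section~\ref{sec:finish} gives the details.

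\section{Analysis of \SIS}

Let $p_j(v)$ be the desire level of $v$ at the start of iteration $j$, for $1\le j\le T$, and let $D_j(v)$ be the load computed in that iteration. Iteration $j$ is \emph{golden} for $v$ if $v$ is active at its start and the light nodes of $\Gamma[v]$ have total desire at least $k^{-3}$. We show that a node survives a golden iteration with probability $e^{-\Omega(k)}$, and that a bad node must have survived $\Omega(T)$ of them.

\medskip\noindent\textbf{Notation:}
The copy of \Sieve\ reserved for iteration $j$ affects no earlier iteration and no other copy in its phase. We may therefore reveal the coins iteration by iteration, and color by color within an iteration. Fix $j$ and the coins of all earlier iterations. This fixes $p_j$, $q$ and the set of light nodes, while the coins of iteration $j$ remain independent and uniform. Define
\[
\theta(x)=\begin{cases}p_j(x)/q(x)&\text{if $x$ is light,}\\0&\text{otherwise,}\end{cases}
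\qquad\qquad m_i(x)=\theta(x)w_i(x).
\]
Then $0\le\theta\le1$. Say that $x$ is \emph{marked in color $i$} if $U_i(x)<m_i(x)$. We write $\Pr_i$ and $\E_i$ when the coins of colors $1,\dots,i-1$ are fixed as well; these determine $w_i$ and $m_i$.

Let $\gamma=k^{-7}/4$. For $1\le i\le\ell+1$, a node $u$ is \emph{safe at $i$} if
\[
w_i(\Gamma[u])\le M/2+(i-1)\gamma\qquad\text{and}\qquad m_i(\Gamma[u])\le1/4+(i-1)\gamma .
\]
As $\ell\gamma=k^{-3}/4$, a safe node is not overloaded and has $m_i(\Gamma[u])\le1/2$. We follow one condition through the colors of a golden iteration.

\begin{framed}
\noindent\INV\ (for $v$ at $i$):
\[
\sum_{u\in\Gamma[v],\ u\text{ safe at }i}m_i(u)\ \ge\ \beta_i:=k^{-3}-2(i-1)\gamma .
\]
\end{framed}

Note that $\beta_i\ge k^{-3}/2$. When the \INV\ holds, take a minimal set $A\subseteq\Gamma[v]$ of safe nodes with $m_i(A)\ge\beta_i$. By~\eqref{eq:small},
\begin{equation}\label{eq:A}
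\beta_i\le m_i(A)\le\beta_i+\eps\le1/4 .
\end{equation}

\subsection{The Density Inequality in Action}

Fix a color $i\le\ell$. We analyze three events, all under $\Pr_i$.

\begin{framed}
\noindent\textbf{Event (1)} A bounded sum of weights changes very little.\\
\textbf{Event (2)} The \INV\ for $v$ is preserved.\\
\textbf{Event (3)} A node of $\Gamma[v]$ is marked in color $i$ and joins $I$.
\end{framed}

\begin{theorem}[Event (1)]\label{thm:e1}
Let $\xi:V\to[0,1]$ be fixed, with $\mu:=\sum_x\xi(x)w_i(x)\le M$, and let $Z=\sum_x\xi(x)w_{i+1}(x)$. Then $\Pr_i[Z>\mu+\gamma]\le F^{-3}$. If $\xi$ vanishes on the overloaded nodes, then also $\Pr_i[Z<\mu-\gamma]\le F^{-3}$.
\end{theorem}
\begin{proof}
Setting $\xi$ to zero on the overloaded nodes leaves $Z$ unchanged and does not increase $\mu$. So assume that $\xi$ vanishes there, and let $x,x'$ range over the other nodes. Put $a(x)=\xi(x)w_i(x)$, and let $Y_x$ indicate that $x$ passes the test in Step~3 of \Sieve. Then $Z=F\sum_xa(x)Y_x$.

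Since $1-z\ge4^{-z}$ on $[0,1/2]$, we have $\pi_i(x)\ge4^{-M}=1/F$. Thus $1/(F\pi_i(x))\le1$, which gives $\E_i[Y_x]=1/F$ and $\E_i[Z]=\mu$. For $x\ne x'$, put $z=w_i(\Gamma[x]\cap\Gamma[x'])\le M$. Then
\[
F^2\,\E_i[Y_xY_{x'}]
=\frac{\prod_{y\in\Gamma[x]\cup\Gamma[x']}(1-w_i(y))}{\pi_i(x)\pi_i(x')}
=\prod_{y\in\Gamma[x]\cap\Gamma[x']}\frac1{1-w_i(y)}
\le4^z\le1+Fz,
\]
where the last step uses the convexity of $4^z$ on $[0,M]$. Hence $F^2\operatorname{Cov}(Y_x,Y_{x'})\le Fz$. We also have $F^2\operatorname{Var}(Y_x)\le F$. Summing over all pairs,
\[
\operatorname{Var}(Z)\le F\sum_xa(x)^2+F\sum_xa(x)\sum_{y\in\Gamma[x]}w_i(y)\,a(\Gamma[y]).
\]
By~\eqref{eq:small}, $\sum_xa(x)^2\le\eps M$. For each $x$, the inner sum is at most $\eps M^2$ by Lemma~\ref{lem:density}, applied to $a$ and to the restriction of $w_i$ to $\Gamma[x]$. So $\operatorname{Var}(Z)\le2FM^3\eps$. Finally, $2M^3/\gamma^2=32k^{14}M^3\le M^4\le F$, and Chebyshev's inequality gives $\Pr_i[|Z-\mu|>\gamma]\le F^2\eps\le F^{-3}$.
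\end{proof}

\begin{theorem}[Event (2)]\label{thm:e2}
If the \INV\ holds for $v$ at $i$, then it fails for $v$ at $i+1$ with probability at most $1/F$.
\end{theorem}
\begin{proof}
Take $A$ as in~\eqref{eq:A}. No node of $A$ is overloaded, so Theorem~\ref{thm:e1} with $\xi=\theta\mathbf 1_A$ shows that $m_{i+1}(A)\ge\beta_i-\gamma$, except with probability $F^{-3}$.

For $u\in A$, apply the upper tail bound with $\xi=\mathbf 1_{\Gamma[u]}$ and with $\xi=\theta\mathbf 1_{\Gamma[u]}$. It shows that $u$ is unsafe at $i+1$ with probability at most $2F^{-3}$. Let $L$ be the sum of $m_{i+1}(u)$ over the nodes $u\in A$ that are unsafe at $i+1$. We always have $m_{i+1}(u)\le Fm_i(u)$, so $\E_i[L]\le2F^{-2}m_i(A)\le F^{-2}/2$. By Markov's inequality, $\Pr_i[L>\gamma]\le2k^7F^{-2}$.

Thus, except with probability $F^{-3}+2k^7F^{-2}\le1/F$, the nodes of $A$ that are safe at $i+1$ contribute at least $\beta_i-2\gamma=\beta_{i+1}$.
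\end{proof}

Say that color $i$ \emph{hits} $v$ if some $u\in\Gamma[v]$ is marked in color $i$ and no neighbor of $u$ is marked in color $i$.

\begin{theorem}[Event (3)]\label{thm:e3}
If the \INV\ holds for $v$ at $i$, then color $i$ hits $v$ with probability at least $\sigma:=k^{-3}/8$. A node that is hit by any color is inactive after the iteration.
\end{theorem}
\begin{proof}
Take $A$ as in~\eqref{eq:A}. Each node $x$ is marked in color $i$ independently with probability $m_i(x)$. For $u\in A$, consider the event that $u$ is the only node of $A\cup\Gamma[u]$ marked in color $i$. It has probability at least $m_i(u)(1-1/4-1/2)$. These events are disjoint and each implies a hit. So a hit has probability at least $m_i(A)/4\ge\sigma$.

Once a node is drawn, all its neighbors have weight $0$ in all later colors. Adjacent nodes are therefore never drawn, and never marked, in different colors. It follows that the node $u$ in the definition of a hit has no marked neighbor at all, and it joins $I$.
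\end{proof}

\subsection{From the Invariant to the Bad Set}

The outcome of \Sieve\ at a node may depend on coins $\ell$ hops away. Each single color is local, however, and this is enough for a joint bound on separated sets.

\begin{lemma}\label{lem:golden}
Fix the coins of the iterations before $j$, and let $S$ be a separated set of nodes for which iteration $j$ is golden. Then all nodes of $S$ remain active with probability at most $e^{-k|S|/10}$.
\end{lemma}
\begin{proof}
Let $j_0$ be the first iteration of the current phase, and let $u$ be light in iteration $j$. Then
\[
p_{j_0}(\Gamma[u])\le D_{j_0}(u)\le k^{j-j_0}D_j(u)\le k^{\ell-2},
\]
so $w_1(\Gamma[u])\le k^{2\ell-2}\le M/2$. Moreover, $m_1$ equals $p_j$ on light nodes and vanishes elsewhere, so $m_1(\Gamma[u])\le D_j(u)\le1/4$. Every light node is thus safe at $1$, and the \INV\ holds at $1$ for every $v\in S$.

Each $v\in S$ starts out \emph{open}. If $v$ is open when color $i$ is revealed, it \emph{wins} if color $i$ hits it. Otherwise it \emph{loses} if its \INV\ fails at $i+1$, and it stays open if not. Winning and losing are permanent. After $i-1$ colors, where $1\le i\le\ell+1$, put
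\[
\Phi_i(v)=\begin{cases}0&\text{if $v$ has won,}\\1&\text{if $v$ has lost,}\\
\phi_i:=(1-\sigma)^{\ell+1-i}+(\ell+1-i)/F&\text{if $v$ is open.}\end{cases}
\]
For an open node, Theorems~\ref{thm:e2} and~\ref{thm:e3} give $\E_i[\Phi_{i+1}(v)]\le1/F+(1-\sigma)\phi_{i+1}\le\phi_i$. Hence $\E_i[\Phi_{i+1}(v)]\le\Phi_i(v)$ in all three cases.

Given the earlier coins, $\Phi_{i+1}(v)$ is determined by the marks in color $i$ and the weights $w_{i+1}$ within distance $2$ of $v$. These are determined by the coins of color $i$ within distance $3$ of $v$. As $S$ is separated, the variables $\Phi_{i+1}(v)$, $v\in S$, are independent under $\Pr_i$. So $\prod_{v\in S}\Phi_i(v)$ is a nonnegative supermartingale.

If all of $S$ remains active, then no node of $S$ has won and the final product equals $1$. This has probability at most $\phi_1^{|S|}$. Finally, $\phi_1\le e^{-k/8}+\ell/F\le e^{-k/10}$, because $e^{-k/10}-e^{-k/8}\ge e^{-k/10}/11\ge\ell/F$ for $k\ge4$.
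\end{proof}

The next two lemmas hold for every outcome of the coins, under the hypotheses of Theorem~\ref{thm:core}.

\begin{lemma}\label{lem:count}
Every bad node has more than $T/36$ golden iterations.
\end{lemma}
\begin{proof}
Let $v$ be bad. Write $D_j=D_j(v)$, and define $D_{T+1}$ by the same update rule. We always have $D_{j+1}\le kD_j$. If iteration $j$ is not golden, the light nodes contribute at most $k\cdot k^{-3}$ to $p_{j+1}(\Gamma[v])$ and the heavy nodes contribute at most $D_j/k$. In that case
\[
D_{j+1}\le k^{-2}+D_j/k .
\]
Let $\psi_j=\log_k\max\{1,k^2D_j/2\}\ge0$. Since $D_1\le(\Delta+1)p^*$ and $k^2p^*\le1$, we have $\psi_1\le\log_k\Delta$. There are three kinds of iterations.
\begin{itemize}
\item If $j$ is golden, then $\psi_{j+1}\le\psi_j+1$.
\item If $j$ is not golden and $v$ is light, then $D_{j+1}\le2k^{-2}$, so $\psi_{j+1}=0\le\psi_j$.
\item If $j$ is not golden and $v$ is heavy, then $kD_j>1$ and $D_{j+1}\le2D_j/k$. So $\psi_{j+1}\le\log_k(kD_j)=\psi_j-\log_k(k/2)\le\psi_j-1/2$.
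\end{itemize}
Suppose there are $g$ golden iterations. Then at most $2(\psi_1+g)$ iterations are of the third kind, and $v$ is heavy in at most $2\psi_1+3g\le T/12+3g$ iterations. As $v$ is bad, $g>T/36$.
\end{proof}

\begin{lemma}\label{lem:good}
Every good node has at most $1/p^*$ good neighbors.
\end{lemma}
\begin{proof}
Call iteration $j$ \emph{calm} for a good node $v$ if $v$ is light and $p_j(v)=p^*$. The integer $\log_k(p^*/p_j(v))$ starts at $0$ and is never negative. It rises by one when $v$ is heavy, is unchanged in a calm iteration, and falls by one otherwise. So at most $2\cdot T/6$ iterations are not calm for $v$, and any two good nodes share at least $T/3$ calm iterations. If $v$ has $d$ good neighbors, then
\[
d\,p^*\,T/3\le\sum_{j\text{ calm for }v}p_j(\Gamma[v])\le T/k ,
\]
and hence $d\le1/p^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Rounds and messages were counted in Section~\ref{sec:alg}. Only active nodes are marked, so $I$ is independent. Part (i) is Lemma~\ref{lem:good}.

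For part (ii), let $g_j(v)$ be the number of golden iterations of $v$ among the first $j$. Let $X_j=\exp(\frac k{10}\sum_{v\in S}g_j(v))$ if all of $S$ is active after iteration $j$, and let $X_j=0$ otherwise. The coins of the earlier iterations determine the nodes of $S$ for which $j$ is golden. Lemma~\ref{lem:golden}, applied to these nodes, shows that $(X_j)$ is a supermartingale. Thus $\E[X_T]\le X_0=1$. If $S\subseteq B$, then $X_T\ge e^{kT|S|/360}$ by Lemma~\ref{lem:count}. Markov's inequality gives the first bound in (ii), and $T\ge24\ln\Delta/\ln k$ gives the second.
\end{proof}

\subsection{Finishing Up the MIS Computation}\label{sec:finish}

We need three more lemmas, each a variant of a known argument. They will be applied to subgraphs of the network, so in each of them $G$ is a graph with \emph{at most} $n$ nodes. The first is the shattering argument of~\cite{BEPS}.

\begin{lemma}\label{lem:shatter}
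Let $G$ have maximum degree at most $\Delta$, where $\Delta\ge2$, and let $\lambda\ge1$. Let $B$ be a random set with $\Pr[S\subseteq B]\le(2^{-\lambda}\Delta^{-22})^{|S|}$ for every separated $S$. Let $H$ be the subgraph induced by the nodes within distance $3$ of $B$, and let $\Lambda=\lceil(c+2)(\log n)/\lambda\rceil$. With probability at least $1-n^{-c-1}$, no component of $H$ contains a separated subset of $B$ of size $\Lambda$, and every component of $H$ contains at most $\Lambda\Delta^7$ nodes of $B$.
\end{lemma}
\begin{proof}
A ball of radius $r$ has at most $\Delta^{r+1}$ nodes. Let $G^{19}$ join the pairs of nodes at distance at most $19$. There are at most $4^\Lambda$ unlabeled rooted trees on $\Lambda$ nodes, so at most $n(4\Delta^{20})^\Lambda\le n\Delta^{22\Lambda}$ sets of size $\Lambda$ are connected in $G^{19}$. Except with probability $n2^{-\lambda\Lambda}\le n^{-c-1}$, none of them is a separated subset of $B$. Assume that this is so.

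Let $Q$ be a component of $H$, and let $S$ be any maximal separated subset of $B\cap Q$. Every node of $B\cap Q$ is within distance $6$ of $S$, so every node of $Q$ is within distance $9$ of $S$. Since $Q$ is connected, $S$ is connected in $G^{19}$. Hence $|S|<\Lambda$ and $|B\cap Q|\le\Lambda\Delta^7$.
\end{proof}

The second lemma is the degree reduction of~\cite{BEPS}. We include a proof because we need the running time in terms of the component size.

\begin{lemma}\label{lem:reduce}
Let $G$ have arboricity at most $\alpha$ and components of at most $N$ nodes. Let $b\ge b_0:=\max\{64\alpha^4,\lceil4(c+3)\ln n\rceil\}$ be an integer. In $O(1+\log_bN)$ \CONGEST\ rounds one can find an independent set such that, with probability at least $1-n^{-c-1}$, the nodes left active induce a graph of maximum degree at most $4b^4$.
\end{lemma}
\begin{proof}
Assume $N\le n$ and put $d=4b^4$. We repeat the following step on the graph of active nodes. A node is \emph{high} if its degree exceeds $d$. Each high node nominates exactly $d$ of its neighbors. A nominee is \emph{eligible} if at most $b$ of its neighbors are nominees. Each eligible node is marked with probability $1/(2b)$, and marked nodes with no marked neighbor join the independent set.

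Consider a component of the original graph $G$ that now contains $h$ high nodes. It contains at most $hd$ nominees. By~\eqref{eq:arb}, its set $Q$ of ineligible nominees satisfies $|Q|\le2\alpha hd/b$. Let $W$ be the set of its high nodes that nominated more than $d/2$ nodes of $Q$. Again by~\eqref{eq:arb}, $|W|d/2\le\alpha(|W|+|Q|)$. Since $\alpha\le d/4$,
\[
|W|\le4\alpha|Q|/d\le8\alpha^2h/b\le h/\sqrt b .
\]

A high node $v\notin W$ of this component has at least $2b^4$ eligible neighbors. The eligible nodes induce a graph of maximum degree at most $b$, whose balls of radius $2$ have at most $2b^2$ nodes. So we can greedily choose $b^2$ eligible neighbors of $v$ whose closed neighborhoods in that graph are disjoint. They join the independent set independently, each with probability at least $1/(4b)$. Thus $v$ stays active with probability at most $e^{-b/4}\le n^{-c-3}$.

We perform $\lfloor2\log_bN\rfloor+1\le n$ steps. Degrees never increase. By a union bound, with probability at least $1-n^{-c-1}$ every step divides the number of high nodes in every component by at least $\sqrt b$, and then none is left.
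\end{proof}

The third lemma treats graphs of small degree. Ghaffari and Portmann~\cite{GP} compute an MIS in $O(\log\Delta\sqrt{\log\log n})+2^{O(\sqrt{\log\log n})}$ \CONGEST\ rounds. Their bound would suffice for Theorem~\ref{thm:ktt}, and for Theorem~\ref{thm:main} when $\log\alpha\le\sqrt{\log n}/\log\log n$. To cover all $\alpha$, we use their tools with a different trade-off. We quote three facts, all in \CONGEST.

\begin{enumerate}
\item[(F1)] \cite{Gha16}, \cite[Section~6.2]{Robust}. Ghaffari's algorithm grows an independent set, using $O(1)$ rounds of $O(1)$-bit messages per iteration. There is a constant $C$ such that, on a graph of maximum degree at most $\Delta$, any separated set $S$ is entirely active after $\tau\ge C\log\Delta$ iterations with probability at most $2^{-\tau|S|/C}$.
\item[(F2)] \cite[Lemma~2.2]{Gha19}, \cite[Lemma~3.4]{GP}. Given a graph $H$ and a set $B$ of its nodes, one can find in $O(\log\log n)$ rounds, whp, a set $Z\subseteq B$ whose pairwise distances in $H$ are at least $7$, such that every node of $B$ is within distance $O(\log\log n)$ of $Z$ in $H$.
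\item[(F3)] \cite[Theorem~2.1, Remarks~2.2 and~2.3]{GP}. Suppose each component of $H$ is partitioned into $O(\log n)$ cells of radius $O(\log\log n)$ around known centers. There is $g=2^{O(\sqrt{\log\log n})}$ such that, for any $R\ge1$, a deterministic $Rg$-round algorithm partitions each component into clusters and sorts these into $g$ classes, with distinct clusters of one class more than $2R$ apart in $H$. All clusters can perform a convergecast and a broadcast of $O(\log n)$ bits in $Rg$ rounds.
\end{enumerate}

\begin{lemma}\label{lem:low}
Given an upper bound $\Delta\ge2$ on the degrees of $G$, an MIS of $G$ can be computed whp in $O(\log\Delta)+(\log n)^{1/3+o(1)}$ \CONGEST\ rounds.
\end{lemma}
\begin{proof}
Let $\lambda=\lceil(\log n)^{1/3}\rceil$. Run $\lceil C(22\log\Delta+\lambda)\rceil$ iterations of (F1), and let $B$ be the set of active nodes. Lemma~\ref{lem:shatter} applies with $\Lambda=O((\log n)^{2/3})$. Assume its conclusion, and measure all further distances in its graph $H$.

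Compute $Z$ by (F2). Every node of $H$ is within distance $r$ of $Z$, for an integer $r=O(\log\log n)$. A path of length at most $6$ in $G$ between two nodes of $B$ lies in $H$. So $Z$ is separated in $G$, and each component of $H$ has fewer than $\Lambda$ nodes of $Z$. Form cells by breadth-first search from $Z$, and apply (F3) with $R=(2r+1)\lambda$. The $R$-neighborhoods of the clusters of one class are disjoint. Handling one class at a time, every cluster can therefore run a breadth-first search, a convergecast and a broadcast over its $R$-neighborhood, in $O(Rg^2)=(\log n)^{1/3+o(1)}$ rounds in total.

\emph{Cutting the components.} Divide the distances $1,\dots,R$ into $\lambda$ intervals of $2r+1$ consecutive values. For each interval, each cluster $P$ counts the nodes of $Z$ whose distance from $P$ lies in it. These $\lambda$ counters fit in one message. The cluster selects an interval with the smallest count, and we let $\rho_P$ be its midpoint. Let $X$ be the set of nodes $x$ with $\dist(x,P)=\rho_P$ for some cluster $P$.

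A node of $Z$ within distance $r$ of $X$ is counted in a selected interval. In one component of $H$, the selected counts of one class sum to at most $\Lambda/\lambda$, so there are at most $g\Lambda/\lambda$ such nodes. Let $H_X$ be the subgraph of $H$ induced by the nodes within distance $r$ of $X$. Every node of $H_X$ reaches one of these nodes of $Z$ in at most $2r$ steps inside $H_X$. So each component of $H_X$ has diameter $O(rg\Lambda/\lambda)=(\log n)^{1/3+o(1)}$, and it can build a spanning tree of that depth by flooding.

Group the nodes of $B\cap X$ by their component of $H_X$. Group each $v\in B\setminus X$ by the cluster $P$ of smallest class with $\dist(v,P)<\rho_P$. Such a cluster exists, because the cluster containing $v$ qualifies. Adjacent nodes outside $X$ have the same qualifying clusters. Hence, within each of $B\cap X$ and $B\setminus X$, no edge joins different groups. Each group has at most $\Lambda\Delta^7$ nodes, and all groups can perform a convergecast and a broadcast in $(\log n)^{1/3+o(1)}$ rounds.

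\emph{Solving the groups.} We treat $B\cap X$ first, and then the nodes of $B\setminus X$ that are still active. In each case we follow~\cite{Gha19} and run $\lceil(c+2)\log n\rceil$ independent copies of (F1) in parallel on the induced subgraph, for $\lceil C\log(2\Lambda\Delta^7)\rceil$ iterations. A copy finishes a given group with probability at least $1/2$, so whp every group is finished by some copy. Each group finds such a copy by taking a bitwise AND over its nodes, and adopts its output. Since the groups are non-adjacent, the result is an MIS of the induced subgraph.
\end{proof}

We can now assemble the algorithm. We may assume that $n$ exceeds a sufficiently large constant, since otherwise Luby's algorithm takes $O(1)$ rounds. Set $k=\lfloor(\log\log n)^{1/5}\rfloor$. Then
\begin{equation}\label{eq:k}
\log k=\Theta(\log\log\log n),\qquad \ell\le\log\log n,\qquad
\log(1/\eps)=4\ell M=2^{O(k^4\log k)}=(\log n)^{o(1)} .
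\end{equation}
In particular, Algorithm~1 runs in \CONGEST. Each step below acts only on nodes that are still active, and adds its output to one common independent set.

\begin{framed}
\noindent\textbf{Algorithm 2:} \textsc{FastArbMIS}$(G,\alpha)$
\begin{enumerate}
\item Apply Lemma~\ref{lem:reduce} with $N=n$ and $b=b_1:=\max\{b_0,\lceil2^{\sqrt{\log n\log k}}\rceil\}$. Put $\Delta=4b_1^4$.
\item Run \SIS\ with $s=3\alpha/\eps$ and $T=\ell\lceil24(\log_k\Delta)/\ell\rceil$.
\item Apply Lemma~\ref{lem:low} to the good nodes, with degree bound $3\alpha/\eps^2$.
\item Apply Lemma~\ref{lem:reduce} to the remaining bad nodes, with $N=\lceil(c+2)\log n\rceil\Delta^7$ and $b=b_0$.
\item Apply Lemma~\ref{lem:low} to the remaining nodes, with degree bound $4b_0^4$.
\end{enumerate}
\end{framed}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Step~1 takes $O(\sqrt{\log n/\log k})$ rounds. Whp it leaves a graph of maximum degree at most $\Delta$, where $\log\Delta=O(\log\alpha+\sqrt{\log n\log k})$. This graph is $(s,\eps)$-sparse by Lemma~\ref{lem:classes}. So Theorem~\ref{thm:core} applies to Step~2, which takes
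\[
O(T)=O\big(\log\alpha+\sqrt{\log n/\log k}\big)
\]
rounds.

Part (i) of Theorem~\ref{thm:core} justifies the degree bound in Step~3. For large $n$ we have $k/(15\ln k)\ge23$, so part (ii) gives the hypothesis of Lemma~\ref{lem:shatter} with $\lambda=1$. Whp, the components induced by the bad nodes therefore have at most the size $N$ used in Step~4. Since $b_0\ge\ln n\ge k$, Step~4 takes $O(1+\log_k\Delta)=O(T)$ rounds. Whp it establishes the degree bound in Step~5. By~\eqref{eq:k}, Steps~3 and~5 take $O(\log\alpha)+(\log n)^{1/3+o(1)}$ rounds.

No node is active after Step~5, so the independent set is maximal. With the constants in Lemma~\ref{lem:low} chosen for the exponent $c+1$, each step fails with probability at most $n^{-c-1}$. The total failure probability is then at most $n^{-c}$, and the running time follows from~\eqref{eq:k}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ktt}]
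Run \SIS\ on the whole graph with the same $k$, with $s=(4/\eps)^t$ and with $T=\ell\lceil24(\log_kn)/\ell\rceil$. This takes $O(\log n/\log\log\log n)$ rounds. By Lemma~\ref{lem:classes}, Theorem~\ref{thm:core} applies with $\Delta=n$. Each node is bad with probability at most $n^{-k/(15\ln k)}\le n^{-c-2}$, so whp no node is bad. The good nodes induce a graph of maximum degree at most $s/\eps$, and
\[
\log(s/\eps)=O(t\log(1/\eps))\le(\log n)^{1-\delta+o(1)} .
\]
Lemma~\ref{lem:low} therefore completes the MIS within the stated bound.
\end{proof}

\end{document}
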